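# The Learnability of Deterministic Finite-Memory Automata with Unknown Constants and Fresh Symbols

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakamoto studied how to learn simple deterministic finite-memory automata, whose windows are initially empty, from membership and equivalence queries. He left open the case of an arbitrary initial assignment. We settle that case. Every deterministic finite-memory automaton with $r$ windows is learnable in time polynomial in $r$, in the length $m$ of the longest counterexample, and in the size of the minimum dfa for the target over its initial symbols and $r+2$ other symbols. The learner is told neither $r$ nor the initial symbols. The number $r+2$ is optimal: with $r+1$ symbols no polynomial bound holds, even for simple automata.

The same method learns the strictly larger class of deterministic fresh-register automata, which can also test whether a symbol has ever been read before. For a target with $s$ states it takes time $2^{O(r\log r)}\,\mathrm{poly}(s,m)$.

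## 1 Introduction

The theory of learning automata by queries begins with Angluin [2]. Her learner may ask whether a string belongs to the target language (a *membership query*). It may also propose an automaton, and then receives either *yes* or a string on which the proposal is wrong (an *equivalence query*). She proved that deterministic finite automata (dfa's) are learnable in polynomial time in this model.

Sakamoto [16] carried the model over to an infinite alphabet, using the finite-memory automata of Kaminski and Francez [12]. Such an automaton has $r$ windows, in which it stores input symbols for later comparison. The symbols in the windows at the start are its *constants*, and it is *simple* if it has none. Sakamoto's main theorem asserts that simple deterministic finite-memory automata are learnable in time polynomial in $r$, the counterexample length $m$, and the size $n$ of the minimum dfa for the target over a small finite alphabet. His argument needs the target to be invariant under all permutations of the alphabet, and he posed the problem of learning all deterministic finite-memory automata (dfma's).

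Many learners for infinite alphabets have appeared since. Register automata are treated by Howar et al. [11], Cassel et al. [7] and Dierl et al. [8], and machines that generate fresh outputs by Aarts et al. [1]. Moerman et al. [14] and Fujinami [10] learn nominal automata with few equivalence queries. Zhou [18] bounds the number of queries independently of $m$, with no bound on time. Balachander et al. [3] obtain polynomial time for a fixed permutation policy, given an extra oracle for memorable symbols. In these works the constants, if any, are known to the learner.

Tzevelekos [17] introduced *fresh-register automata*. These can test both that a symbol is in no window (local freshness) and that it has never been read (global freshness). Equivalence testing for the deterministic ones was studied by Murawski et al. [15]. Bollig et al. [6] learn session automata, which keep the global test and give up the local one. Frank et al. [9] learn bar automata, which are interpreted under one kind of freshness at a time. To our knowledge, no learner other than exhaustive search was known for unknown constants, or for deterministic automata with both tests.

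We treat both extensions with one algorithm and prove the following.

1. All dfma's are learnable in time polynomial in $r$, $m$ and $n$, where $n$ is measured over the constants and $r+2$ further symbols (Theorem 4(a)). This solves Sakamoto's problem.
2. All deterministic fresh-register automata, again with unknown constants, are learnable in time polynomial in $r$, $m$ and the corresponding dfa size (Theorem 4(b)).
3. For every $r\ge3$, the first result fails with $r+1$ in place of $r+2$, already for simple automata (Theorem 5).

The third result also determines how Sakamoto's theorem has to be read. Theorem 4 of the report [16] measures $n$ over $r$ symbols, while its abstract and decision procedure use about $2r$. The first reading cannot hold. Our theorem gives a polynomial bound for every alphabet size from $r+2$ upwards. As in [16], $n$ may be exponential in $r$.

Several ingredients come from earlier work. Driving a dfa learner through a translation to a finite alphabet is the approach of [16], [6] and [9]. Our codes are a variant of the symbolic words of [6], and supports come from the theory of nominal sets [5]. Testing a state by transpositions is close to the memorability of Benedikt et al. [4]. Choosing a symbol that neither of two automata remembers is the idea of Lemma 3 in [16]. Our main additions are three procedures. One rewrites a counterexample so that only boundedly many symbols of its history are needed at any time. One turns an arbitrary dfa conjecture into a hypothesis or refutes it. The third discovers constants.

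Section 2 fixes the definitions. Section 3 reduces equivalence to finite alphabets. Section 4 gives the algorithm, its correctness and its running time, and Section 5 lists open problems.

## 2 Preliminaries

Let $\Omega=\{a_0,a_1,\dots\}$ be an infinite alphabet. For a string $w$, let $[w]$ be its set of symbols. We write $L(w)\in\{0,1\}$ for membership in a language $L$, and $M(w)$ for acceptance by a dfa $M$. The languages $u^{-1}L=\{z\mid uz\in L\}$ are the *residuals* of $L$. Permutations act on strings letter by letter, and hence on languages. The transposition of $a$ and $b$ is $(a\,b)$. A permutation *fixes* a set of symbols if it fixes each of them. Copying or comparing symbols takes unit time. When our algorithm needs auxiliary symbols, it takes the available ones of least index.

**Definition 1** (after Tzevelekos [17]). A *deterministic fresh-register automaton* (dfra) with a set $W$ of $r\ge1$ windows is a tuple $\mathcal A=\langle Q,q_0,v_0,\rho,\delta,F\rangle$. Here $Q$ is a finite set of states, $q_0\in Q$, $F\subseteq Q$, and
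$$\rho:Q\times\{\mathrm{old},\mathrm{new}\}\to W,\qquad \delta:Q\times(W\cup\{\mathrm{old},\mathrm{new}\})\to Q .$$
The initial assignment $v_0:W\to\Omega\cup\{\#\}$ repeats no symbol of $\Omega$, and $\#$ marks an empty window. The symbols of $\Omega$ in $v_0$ form the set $C$ of *constants*.

After the automaton has read $u$, a symbol has type *old* if it lies in $C\cup[u]$, and type *new* otherwise. Suppose that $a$ is read in state $q$. If window $i$ holds $a$, the automaton enters $\delta(q,i)$. If no window holds $a$ and its type is $\tau$, the automaton writes $a$ into window $\rho(q,\tau)$ and enters $\delta(q,\tau)$. The language $L(\mathcal A)$ consists of the strings that lead from $(q_0,v_0)$ to a state in $F$. It is invariant under all permutations fixing $C$.

The definition allows old and new symbols to be treated separately, so it covers both kinds of fresh transition in [17].

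**Definition 2** (Kaminski and Francez [12], Sakamoto [16]). A dfra is a *dfma* if every state $q$ has a window $\rho(q)$ such that $\rho(q,\tau)=\rho(q)$ and $\delta(q,\tau)=\delta(q,\rho(q))$ for both types $\tau$. An automaton is *simple* if $C=\emptyset$.

For example, a dfra accepts the strings whose last symbol does not occur earlier. No dfma does so, since it would have to store every symbol read.

We use the following form of Angluin's theorem.

**Proposition 1** (Kearns and Vazirani [13, Chapter 8]). *There is a deterministic algorithm* **KV** *with the following behavior. Given a finite alphabet $\Gamma$ and membership queries to $K\subseteq\Gamma^*$, it proposes dfa's $M_1,M_2,\dots$, each after receiving a counterexample to the previous one. The dfa $M_i$ has at most $i$ states, and is produced in time polynomial in $i$, $|\Gamma|$ and the length of the longest counterexample so far. If $K$ is accepted by a dfa with $N$ states, at most $N-1$ counterexamples can be given.*

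The bounds in terms of $i$ do not require $K$ to be regular, since every finite part of an execution is consistent with some regular language.

## 3 Deciding equivalence over finite alphabets

We begin with dfma's. Let $L$ be accepted by a dfma with $r$ windows, and let $C$ be a finite set containing its constants. For a residual $P$ of $L$, the condition $(a\,b)P=P$ defines an equivalence relation on $\Omega\setminus C$. Symbols that are in no window are all equivalent, so one class omits at most $r$ symbols of $\Omega\setminus C$. Call the set of omitted symbols $\operatorname{supp}P$.

A permutation fixing $C\cup\operatorname{supp}P$ preserves $P$, because on any given string it acts as a product of transpositions within the large class. Moreover,
$$\operatorname{supp}L=\emptyset,\qquad \operatorname{supp}(a^{-1}P)\subseteq\operatorname{supp}P\cup\{a\}.$$
If $\pi$ fixes $C$, then $\pi(u^{-1}L)=(\pi u)^{-1}L$ and $\operatorname{supp}(\pi P)=\pi(\operatorname{supp}P)$. The *width* of $L$ is the largest size of the support of a residual. It is at most $r$.

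**Lemma 1.** *Let $P,Q$ be residuals of dfma languages with constants in $C$ and width at most $e$. Let $X\subseteq\Omega\setminus C$ have $e+2$ elements, and put $\Sigma=C\cup X$. If $\operatorname{supp}P\cup\operatorname{supp}Q$ is a proper subset of $X$ and $P\cap\Sigma^*=Q\cap\Sigma^*$, then $P=Q$.*

*Proof.* Call a pair satisfying the hypotheses *admissible*. We prove $P(w)=Q(w)$ for all admissible pairs by induction on $|w|$. The empty string lies in $\Sigma^*$, so let $w=az$. Put $U=\operatorname{supp}P\cup\operatorname{supp}Q$.

If $a\notin\Sigma$, choose $a'\in X\setminus U$ and replace $w$ by $(a\,a')w$. This changes neither value, so we may assume $a\in\Sigma$. Then $P_1=a^{-1}P$ and $Q_1=a^{-1}Q$ agree on $\Sigma^*$. They form an admissible pair, and we are done, unless $X=U\cup\{a\}$.

In that case $a\notin U$ and $|U|=e+1$. Choose $x\in U\setminus\operatorname{supp}Q$ and $y\in U\setminus\operatorname{supp}P$. These are distinct. The common restriction of $P$ and $Q$ to $\Sigma^*$ is invariant under $(x\,a)$ and $(y\,a)$, and hence under $(x\,y)$. Since $(x\,y)$ fixes $a$, the residual $Q_2=(x\,y)Q_1$ agrees with $P_1$ and $Q_1$ on $\Sigma^*$.

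We have $x\notin\operatorname{supp}Q_1$, so $y\notin\operatorname{supp}Q_2$. Also $y\notin\operatorname{supp}P_1$. Thus $(P_1,Q_2)$ is admissible. The supports of $Q_1$ and $Q_2$ lie in $\operatorname{supp}Q_1\cup\{x\}$, which has at most $e+1$ elements. Thus $(Q_2,Q_1)$ is admissible too. By induction, $P_1(z)=Q_2(z)=Q_1(z)$. $\square$

Taking the two languages themselves as $P$ and $Q$ gives the next theorem. For two simple automata with $r$ windows, the test in [16] uses $2r+1$ symbols.

**Theorem 1.** *Two dfma's with at most $r$ windows each are equivalent if and only if they agree over their constants and $r+2$ further symbols.*

For a dfma with constants $C$ and language $L$, let $n_k$ be the number of states of the minimum dfa for $L\cap(C\cup X)^*$, where $X$ is any set of $k$ non-constants. This number does not depend on the choice of $X$ and is nondecreasing in $k$.

**Lemma 2.** *If $L$ has width $e$ and $n=n_{e+2}$, then $n_{2e+2}\le n(n+1)^2$.*

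*Proof.* Take $X$ and $\Sigma$ as in Lemma 1, and let $\mathcal R=\{u^{-1}L\mid u\in\Sigma^*\}$. The support of each member of $\mathcal R$ is a proper subset of $X$.

Every residual has the form $\pi P$, with $P\in\mathcal R$ and $\pi$ fixing $C$. This follows by induction on the string read. Indeed, $a^{-1}(\pi P)=\pi(b^{-1}P)$ for $b=\pi^{-1}a$. If $b\notin\Sigma$, then $b^{-1}P=(b\,b')(b'^{-1}P)$ for any $b'\in X\setminus\operatorname{supp}P$.

If the support of $\pi P$ lies in $X$, then $\pi$ agrees on $\operatorname{supp}P$ with a permutation $\sigma$ of $X$, and $\pi P=\sigma P\in\mathcal R$. So $\mathcal R$ contains every residual with support in $X$.

Fix $Y\subset X$ with $|Y|=e+1$. By Lemma 1, distinct residuals with support in $Y$ restrict to distinct residuals of $L\cap\Sigma^*$. Hence there are at most $n$ of them. By symmetry this holds for every set of $e+1$ non-constants. A set of $2e+2$ symbols has at most $4^{e+1}$ such subsets, so $n_{2e+2}\le4^{e+1}n$.

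Finally, supports grow by at most one element per symbol read, so every size from $0$ to $e$ occurs. By symmetry, every proper subset of $Y$ is the support of some residual. Hence $2^{e+1}-1\le n$, and the claim follows. $\square$

No alphabet whose size depends only on $r$ can serve for dfra's, since they can count new symbols in their states. We therefore use names that can be renewed. From now on there are two *modes*: the *local* mode for dfma's and the *global* mode for dfra's.

**Definition 3.** Let $D\subset\Omega$ be finite, and let $X=\{x_1,\dots,x_k\}$ be a set of formal *names*. Put $\Gamma=D\cup X$ in the local mode, and $\Gamma=D\cup X\cup\{\bar x\mid x\in X\}$ in the global mode. A string $y\in\Gamma^*$ is a *code*.

List $\Omega\setminus D$ in order as $f_1,f_2,\dots$. Initially $x_i$ *denotes* $f_i$. The string $\langle y\rangle\in\Omega^*$ is produced from left to right:

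- a letter $d\in D$ outputs $d$;
- a name $x$ outputs the symbol it denotes;
- a letter $\bar x$ makes $x$ denote the first of $f_{k+1},f_{k+2},\dots$ not yet taken, and outputs that symbol.

For any language $L$, put $K(L,D,k)=\{y\mid\langle y\rangle\in L\}$.

Permutations of $X$ act on codes by fixing $D$ and preserving bars. Suppose that after $y$ the names $x,x'$ denote $a,a'$. The symbols given to later barred letters depend only on the order of those letters, so
$$\langle yz\rangle=\langle y\rangle w\quad\Longrightarrow\quad\langle y\cdot(x\,x')z\rangle=\langle y\rangle\cdot(a\,a')w. \tag{1}$$

In the local mode, the minimum dfa for $K(L,C,k)$ has $n_k$ states. In the global mode we denote its number of states by $\bar n_k$.

**Lemma 3.** *For a dfra with $s$ states and $r$ windows, $\bar n_k\le s\,2^k(r+k+2)^r$.*

*Proof.* A dfa reading $y$ simulates the dfra on $\langle y\rangle$. It records the state of the dfra and the set of names whose present symbols have been read. For each window it also records a tag: empty, a constant, the name denoting its content, or "unnamed". On reading $\bar x$, it first changes any tag $x$ to "unnamed". These data determine whether the next symbol is in a window and what its type is, so they can be updated. $\square$

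We next isolate the property of these languages that the learner uses.

**Definition 4.** A language $L$ is *$(D,t)$-tame* if it is invariant under all permutations fixing $D$ and the following holds. To every string $u$ with at least $2t+2$ distinct symbols outside $D$, one can assign a set $S_L(u)\subseteq[u]\setminus D$ such that

- **(T1)** $|S_L(u)|\le t$ and $S_L(ua)\subseteq S_L(u)\cup\{a\}$ for all $a$;
- **(T2)** $L(uz)=L(u\cdot(a\,b)z)$ for all $z$ and all $a,b\notin D\cup S_L(u)$.

In the global mode, (T2) is required only for $a,b\in[u]$.

**Lemma 4.** *A dfma language with constants $C$ and width $e$ is $(C,e)$-tame in the local mode. The language of a dfra with $r$ windows is $(D,r)$-tame in the global mode, for every finite $D$ containing its constants.*

*Proof.* In the first case take $S_L(u)=\operatorname{supp}(u^{-1}L)$. In the second, take the symbols outside $D$ that are in the windows after $u$. A transposition as in (T2) then preserves both the assignment and the set of old symbols. $\square$

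Let $k=2t+2$. A code is *full* if all $k$ names occur in it. Suppose a rule assigns a set $B(y)\subseteq X$ to each code $y$. A code is *legal* for this rule if

- the names make their first appearances unbarred and in the order $x_1,x_2,\dots$, and
- whenever $y\bar x$ is a prefix of it, $y$ is full and $x\in B(y)$.

The procedure **Comp** tries to turn a string $w$ on which two languages $L,H$ differ into a legal code on whose decoding they differ. It keeps a code $y$ and a string $z$, initially $y=\varepsilon$ and $z=w$. Write $u=\langle y\rangle$, and let $V$ be the set of symbols denoted after $y$ by the names occurring in $y$. Call a string $z'$ *separating* if $L(uz')\ne H(uz')$.

> **Procedure Comp**$(w)$. While $z\neq\varepsilon$, let $a$ be the first symbol of $z$ and apply the first case that fits.
>
> 1. *$a\in D\cup V$.* Append to $y$ the letter $a$ if $a\in D$, and the name of $a$ otherwise. Delete the first symbol of $z$.
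> 2. *$y$ is not full.* Emit the first unused name.
> 3. *Local mode.* Find $b\in V$ such that $(a\,b)z$ is separating, and replace $z$ by this string. Fail if there is no such $b$.
> 4. *Global mode.* For each $x\in B(y)$ make the following attempt, each time starting from the same $z$. Let $b$ be the symbol denoted by $x$. While $b$ occurs in $z$, write $z=z_1bz_2$ with $b\notin[z_1]$, find $b'\in V\setminus\{b\}$ such that $z_1\cdot(b\,b')(bz_2)$ is separating, and replace $z$ by this string. Abandon the attempt if there is no such $b'$. At the first attempt that is completed, keep its $z$ and emit $\bar x$. Fail if all attempts are abandoned.
>
> To *emit* $\gamma$, let $f$ be the last symbol of $\langle y\gamma\rangle$. Replace $z$ by $(a\,f)z$, delete its first symbol, and append $\gamma$ to $y$.
>
> When $z=\varepsilon$, return $y$.

**Lemma 5.** *For arbitrary $L$ and $H$,* **Comp**$(w)$ *makes $O(k^2|w|^2)$ membership tests, and either fails or returns a legal code of length $|w|$.*

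*Suppose further that $L$ and $H$ are $(D,t)$-tame and $L(w)\ne H(w)$. Suppose also that after every full legal $y$, at least $t+1$ names in $B(y)$ denote symbols outside $S_H(\langle y\rangle)$. Then* **Comp** *returns a code $y$ with $L(\langle y\rangle)\ne H(\langle y\rangle)$.*

*Proof.* Case 3 is always followed by case 1. In case 4, each replacement moves the first occurrence of $b$ to the right or removes $b$ altogether, and it leaves the first symbol of $z$ unchanged. This gives the first assertion.

Throughout the procedure, every symbol of $[u]\setminus D$ that occurs in $z$ lies in $V$. In the local mode this holds because $V=[u]\setminus D$. In the global mode, the replacements in case 4 only exchange members of $V$, and $b$ leaves $V$ only when it no longer occurs in $z$. Given this invariant, in cases 2–4 we have $a\notin D\cup[u]$. The same is true of $f$, so the transposition $(a\,f)$ fixes $D\cup[u]$ and preserves the invariant as well.

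Now assume the further hypotheses. Both languages are invariant under $(a\,f)$, so $z$ is always separating. It remains to exclude failure. In cases 3 and 4 the code $y$ is full, so $|V|=2t+2$ and Definition 4 applies to $u$ and its extensions.

In case 3, $a$ lies outside $S_L(u)\cup S_H(u)$, and so does some $b\in V$. By (T2), $(a\,b)z$ is separating.

In case 4, some $x\in B(y)$ denotes a symbol $b\notin S_L(u)\cup S_H(u)$. Consider any iteration of the attempt for this $x$. Since $b\notin[z_1]$, (T1) gives
$$b\notin S_L(uz_1)\cup S_H(uz_1).$$
This union has at most $2t$ elements, so it also omits some $b'\in V\setminus\{b\}$. Both $b$ and $b'$ occur in $u$. By (T2) at the prefix $uz_1$, this $b'$ gives a separating string. Hence the attempt is never abandoned. $\square$

**Theorem 2.** *Let $\mathcal A,\mathcal B$ be dfra's with at most $r$ windows each, and let $D$ be the set of all their constants. They are equivalent if and only if $K(L(\mathcal A),D,2r+2)=K(L(\mathcal B),D,2r+2)$ in the global mode. This condition is decidable.*

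*Proof.* Apply Lemmas 4 and 5 with $t=r$ and $B(y)=X$. Dfa's for the two code languages are obtained as in Lemma 3, by allowing all symbols of $D$ as tags and also recording which of them have been read. $\square$

Thus a teacher for either class is computable. Equivalence tests for closely related automata appear in [17, 15].

## 4 Learnability of dfma's and dfra's

Fix a mode, and a target automaton for that mode with $r$ windows, constants $C$ and language $L$. Put $c=|C|\le r$. Let $t^*$ be the width of $L$ in the local mode, and let $t^*=r$ in the global mode. By Lemma 4, $L$ is $(C,t^*)$-tame. Let $N$ be the number of states of the minimum dfa for $K(L,C,2t^*+2)$. The learner knows only the mode.

### 4.1 Algorithm Learn

The algorithm keeps a set $D$ of presumed constants, a guess $t$ for $t^*$, and a number $h$ that is meant to be at least $c$. It runs **KV** on codes over $D$ and $k=2t+2$ names.

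Let $M$ be a conjecture of **KV**, with initial state $p_0$. Write $p\cdot y$ for the state reached from $p$ on $y$, and $K_p$ for the language accepted from $p$.

**Definition 5.** For names $x,x'$, let $x\sim_p x'$ mean $(x\,x')K_p=K_p$. This is an equivalence relation. The state $p$ is *good* if some class has at least $t+2$ names. Such a class is unique, and we call it $B(p)$. If $p$ is not good, put $B(p)=\emptyset$. Legal codes are taken with respect to the rule $B(y)=B(p_0\cdot y)$. The dfa $M$ is *good* if every full legal code leads to a good state.

The relations $\sim_p$ are computed by dfa equivalence tests. A breadth-first search then finds the *reachable pairs* $(p,j)$, those for which some legal code using $j$ names leads to $p$. This decides whether $M$ is good.

If $M$ is not good, we form a set **Wit**$(M)$ of codes. Take a shortest full legal code $y$ leading to a state $p$ that is not good. For every pair $x\not\sim_p x'$, take a shortest $z$ with $M(yz)\ne M(y\cdot(x\,x')z)$, and put both of these codes into **Wit**$(M)$.

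If $M$ is good, we build a hypothesis.

> **Procedure Cons**$(M)$. The windows are the elements of $D\cup X$. Initially window $d\in D$ holds $d$, and the others are empty. The states are the reachable pairs. The initial state is $(p_0,0)$, and $(p,j)$ is final if $p$ is. The moves from $(p,j)$ are as follows.
>
> 1. A symbol found in window $\gamma\in D\cup\{x_1,\dots,x_j\}$ leads to $(p\cdot\gamma,j)$.
> 2. If $j<k$, a symbol in no window is written into $x_{j+1}$ and leads to $(p\cdot x_{j+1},j+1)$. The transitions for the empty windows $x_{j+1},\dots,x_k$ are given this same target.
> 3. If $j=k$, a symbol in no window is written into the first window $x\in B(p)$. It leads to $(p\cdot\bar x,k)$ if the mode is global and the symbol is new, and to $(p\cdot x,k)$ otherwise.

The result is a dfra with constants $D$. In the local mode it is a dfma.

All membership queries pass through the next procedure, which either returns $L(w)$ or reports a symbol outside $D$. We write $w[a\to b]$ for $w$ with every $a$ replaced by $b$.

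> **Procedure Ask**$(w)$.
>
> 1. Form $h+1$ copies of $w$. In each, rename the symbols of $[w]\setminus D$ injectively to symbols outside $D\cup[w]$, using disjoint sets of symbols for different copies. Query $w$ and all copies. If the answers agree, return their value.
> 2. Otherwise, change $w$ into a copy with the opposite answer by renaming one symbol at a time, and query each intermediate string. This yields $w'$, $a\in[w']\setminus D$ and $a'\notin D\cup[w']$ with $L(w')\ne L(w'[a\to a'])$.
> 3. Query $w'[a\to b]$ for $2h+1$ symbols $b\notin D\cup[w']$. If $L(w')$ differs from the majority answer, *report* $a$. Otherwise *report* $a'$.

> **Algorithm Learn.** For $h=1,2,4,\dots$, perform the following *stage*.
>
> Set $D:=\emptyset$ and $t:=0$, and start **KV**. Then perform $h$ *rounds*:
>
> 1. Run **KV** until its next conjecture $M$, answering each of its queries $y$ by **Ask**$(\langle y\rangle)$.
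> 2. If $M$ is not good, set $Y:=$ **Wit**$(M)$.
> 3. If $M$ is good, make an equivalence query with $\mathcal H=$ **Cons**$(M)$. On *yes*, output $\mathcal H$ and halt. On a counterexample $w$, call **Ask**$(w)$. Then run **Comp**$(w)$, using **Ask** for the first language and $L(\mathcal H)$ as the second. Let $Y$ consist of the returned code, or be empty if **Comp** fails.
> 4. If some $y\in Y$ has **Ask**$(\langle y\rangle)\ne M(y)$, give one such $y$ to **KV** as a counterexample. Otherwise set $t:=t+1$ and restart **KV**.
>
> Whenever **Ask** reports a symbol, add it to $D$, restart **KV**, and end the current round.

Each restart uses the code alphabet for the new values of $D$ and $t$.

### 4.2 Correctness

A conjecture $M$ need not accept the code language of any dfra. The first lemma shows that goodness nevertheless gives the hypothesis all the structure that **Comp** needs.

**Lemma 6.** *Let $M$ be good and let $H$ be the language of* **Cons**$(M)$. *Then:*

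*(a) $H(\langle y\rangle)=M(y)$ for every legal code $y$.*

*(b) $H$ is $(D,t)$-tame. The sets $S_H$ can be chosen so that, after a full legal $y$, no name in $B(y)$ denotes a symbol of $S_H(\langle y\rangle)$.*

*Proof.* Suppose $p$ and $p\cdot\gamma$ are good. We first observe that
$$\text{every name of }B(p)\text{ that does not occur in }\gamma\text{ belongs to }B(p\cdot\gamma). \tag{2}$$
A transposition of two such names preserves $K_p$ and $\gamma$, and hence $K_{p\cdot\gamma}$. So these names, at least $t+1$ in number, lie in one class of $\sim_{p\cdot\gamma}$. At most $t$ names lie outside $B(p\cdot\gamma)$, which proves (2).

Define a *free run* like a run of **Cons**$(M)$, except that rule 3 may use any $x\in B(p)$. The letters given to $M$ along a free run form a legal code. Hence every state $p$ met with $j=k$ is good.

Write a configuration with $j=k$ as $(p,v)$, where $v$ is the assignment. Its *live* symbols are the $v(x)$ with $x\in X\setminus B(p)$. Call $(p,v)$ and $(p',v')$ *similar* if there is a permutation $\pi$ of $X$ with
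$$K_{p'}=\pi K_p,\qquad v'(\pi x)=v(x)\quad\text{for all }x\in X\setminus B(p).$$
Then $B(p')=\pi B(p)$. The two configurations have the same live symbols, and either both or neither are final.

*Claim.* Let two similar configurations read the same symbol $a$, each by any free step. In the global mode, assume that they share a set of old symbols that contains the contents of both assignments. Then the resulting configurations are similar.

If $a\in D$ or $a$ is live, the two steps give $M$ letters $\gamma$ and $\pi\gamma$, and the assignments do not change. Otherwise the steps use names $x\in B(p)$ and $x'\in B(p')$, whose windows hold $a$ afterwards. Both letters are barred if the mode is global and $a$ is new, and neither is barred otherwise. Since $x$ and $\pi^{-1}x'$ lie in $B(p)$, we may replace $\pi$ by $\pi\circ(x\ \pi^{-1}x')$. This still witnesses similarity, and now the letters are again $\gamma$ and $\pi\gamma$.

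In both cases $K_{p'\cdot\pi\gamma}=\pi K_{p\cdot\gamma}$. By (2), a name outside $B(p\cdot\gamma)$ either lies outside $B(p)$ or occurs in $\gamma$. In the first event its window and the corresponding window of $v'$ are unchanged. In the second, both hold $a$. This proves the claim.

All free runs on a string coincide until $j=k$, and remain similar afterwards. So they give the same verdict and have the same live symbols. For a legal $y$, there is a free run on $\langle y\rangle$ that gives $M$ exactly $y$. In it, the window of each name that has occurred holds the symbol which that name denotes. This proves (a).

For (b), $H$ is invariant under permutations fixing $D$, because its automaton has constants $D$. A string $u$ with at least $k$ distinct symbols outside $D$ leads to a configuration $(p,v)$ with $j=k$. Let $S_H(u)$ be its set of live symbols. Then (T1) follows from (2).

Let $\sigma=(a\,b)$ be as in (T2). It fixes $D$ and all live symbols, so $(p,v)$ and $(p,\sigma v)$ are similar. In the global mode it also preserves the set of old symbols. By the claim, the two configurations accept the same strings. But $(p,\sigma v)$ accepts $z$ exactly when $(p,v)$ accepts $\sigma z$. This proves (T2). The last assertion of (b) follows from the free run used for (a). $\square$

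While some constants are undiscovered, the algorithm is in effect learning another language. For $D\subseteq C$, choose an injection $\beta:\Omega\to\Omega$ that fixes $D$ and maps $\Omega\setminus D$ into $\Omega\setminus C$. Put
$$L_D=\{w\mid\beta w\in L\}.$$
The choice of $\beta$ is irrelevant, since any two such images of $w$ differ by a permutation fixing $C$.

**Lemma 7.** *For $D\subseteq C$, the language $L_D$ is $(D,t^*)$-tame. For $t\le t^*$, the language $K(L_D,D,2t+2)$ is accepted by a dfa with at most $N$ states.*

*Proof.* If $\pi$ fixes $D$, then $\beta\pi$ is another permitted injection, so $L_D$ is invariant under $\pi$. The sets $\beta^{-1}(S_L(\beta u))$ satisfy (T1). They satisfy (T2) because $\beta((a\,b)z)=(\beta a\ \beta b)\beta z$.

Let $y$ be a code over $D$ and $2t+2$ names. Then $\beta\langle y\rangle$ differs by a permutation fixing $C$ from the decoding of $y$ as a code over $C$ and $2t^*+2$ names. Hence $K(L_D,D,2t+2)$ is the restriction of $K(L,C,2t^*+2)$ to a subalphabet. $\square$

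**Lemma 8.** *Let $D\subseteq C$ and $h\ge c$. If* **Ask**$(w)$ *returns, its value is $L(w)=L_D(w)$. If it reports a symbol, that symbol lies in $C\setminus D$.*

*Proof.* One of the $h+1$ copies contains no symbol of $C\setminus D$, and the answer for that copy is $L_D(w)$. This proves the first assertion.

For the second, let $E=\{a\}\cup(\Omega\setminus(D\cup[w']))$. For $b,b'\in E\setminus C$, the transposition $(b\,b')$ fixes $C$ and maps $w'[a\to b]$ to $w'[a\to b']$. So $L(w'[a\to b])$ has a single value on $E\setminus C$. At most $h$ of the $2h+1$ tested symbols are constants, so this value is the majority answer. The reported symbol lies in $E$ and gives the opposite value. It therefore lies in $C\setminus D$. $\square$

Put $R=(c+t^*+1)N$.

**Theorem 3.** **Learn** *halts with an automaton accepting $L$, at the latest in the first stage with $h\ge R$. If the target is simple, all hypotheses are simple.*

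*Proof.* An automaton is output only after the answer *yes*, so any output is correct. Consider a stage with $h\ge c$. By Lemma 8, $D\subseteq C$ throughout the stage, and all values returned by **Ask** are values of $L_D$. For a simple target this applies to every stage, so $D$ stays empty.

We show that $t$ never exceeds $t^*$. Consider a round with $t=t^*$ that neither halts nor is ended by a report.

Suppose $M$ is not good, and let $y$ and $p$ be those chosen for **Wit**$(M)$. Since $y$ is full, the $k$ names denote distinct symbols occurring in $\langle y\rangle$. At least $t+2$ of these lie outside $S_{L_D}(\langle y\rangle)$. As $p$ is not good, two of the corresponding names satisfy $x\not\sim_p x'$. By (1) and (T2), $L_D$ has the same value on the decodings of the two codes included for this pair. But $M$ separates these codes. So step 4 finds a counterexample.

Suppose $M$ is good, and let $H=L(\mathcal H)$. Since **Ask**$(w)$ returned, $L_D(w)=L(w)\ne H(w)$. By Lemmas 6 and 7, the hypotheses of Lemma 5 hold for $L_D$ and $H$. Thus **Comp** returns a legal $y$ with
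$$L_D(\langle y\rangle)\ne H(\langle y\rangle)=M(y).$$
Again step 4 finds a counterexample. In neither case is $t$ increased.

Consequently **KV** is restarted at most $c+t^*$ times in the stage. Each of its executions receives correct answers and counterexamples for $K(L_D,D,2t+2)$. By Lemma 7 and Proposition 1, it receives at most $N-1$ counterexamples, and so lasts at most $N$ rounds. Even without its limit on rounds, the stage could therefore have no more than $R$ rounds. If $h\ge R$, which implies $h\ge c$, the stage must end with *yes*. $\square$

### 4.3 Running time

The early stages, in which $h<c$ and $D$ may be wrong, must also be bounded.

**Lemma 9.** *Every stage takes time polynomial in $h$ and the length $m$ of the longest counterexample received so far.*

*Proof.* A stage has at most $h$ rounds, so $t\le h$ and $|D|\le h$. Any value returned by **Ask**$(w)$ is the true value $L(w)$. Thus each execution of **KV** receives correct answers and counterexamples for the fixed language $K(L,D,k)$, whether or not $D\subseteq C$. By Proposition 1, its conjectures have at most $h$ states.

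The relations $\sim_p$, the reachable pairs, **Wit**$(M)$ and **Cons**$(M)$ are computed by searches in graphs of size polynomial in $h$. The codes in **Wit**$(M)$ have length $O(h^2)$, and those returned by **Comp** have length at most $m$. Hence **KV** takes time polynomial in $h$ and $m$. So do **Comp**, by Lemma 5, and all calls of **Ask**. $\square$

**Theorem 4.** *The following classes are learnable from membership and equivalence queries, with no prior knowledge of the target's constants or of its numbers of windows and states. Let $r$ be the number of windows of the target and $m$ the length of the longest counterexample.*

*(a) All dfma's are learnable, with dfma's as hypotheses, in time polynomial in $r$, $m$ and $n_{r+2}$. Here $n_{r+2}$ is the size of the minimum dfa for the target over its constants and $r+2$ further symbols.*

*(b) All dfra's are learnable, with dfra's as hypotheses, in time polynomial in $r$, $m$ and $\bar n_{2r+2}$, using $O(r\,\bar n_{2r+2})$ equivalence queries. For a target with $s$ states, the time is $2^{O(r\log r)}\,\mathrm{poly}(s,m)$.*

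*In both cases the hypotheses are simple whenever the target is simple.*

*Proof.* By Theorem 3, the last stage has $h<2R\le2(2r+1)N$. There are fewer than $4R$ rounds altogether, each with at most one equivalence query. By Lemma 9, the total time is polynomial in $r$, $N$ and $m$.

In the local mode, let $e\le r$ be the width. Lemma 2 and monotonicity give
$$N=n_{2e+2}\le n_{r+2}(n_{r+2}+1)^2.$$
In the global mode, Lemma 3 gives
$$N=\bar n_{2r+2}\le s\,4^{r+1}(3r+4)^r.\qquad\square$$

Finally, the alphabet in part (a) cannot be made smaller.

**Theorem 5.** *Fix $r\ge3$. For every $\ell\ge1$ there is a class of simple dfma's with $r$ windows that has the following properties. Over any alphabet of at most $r+1$ symbols, all its members accept the same language, and this language has a dfa with $O(\ell)$ states. Every deterministic learner for the class, whatever its hypotheses, can be forced to make $2^\ell$ queries by a teacher whose counterexamples have length $r+\ell+2$.*

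*Proof.* For $T\subseteq\{1,2\}^\ell$, let $L_T$ consist of the strings
$$b_1\cdots b_r\;b_{i_1}\cdots b_{i_\ell}\;a\,a'$$
such that $b_1,\dots,b_r$ are distinct, $i=(i_1,\dots,i_\ell)\in\{1,2\}^\ell$, and one of the following holds. Write $G=\{b_1,\dots,b_r\}$.

- (I) $a'\in\{b_1,a\}$, and either $a=b_2$, or $a\notin G$ and $i\notin T$.
- (II) $a'\notin\{b_2,\dots,b_r\}$, and either $a=b_1$, or $a\notin G$ and $i\in T$.

A simple dfma with $r$ windows accepts $L_T$ as follows. All transitions not mentioned lead to a rejecting sink.

1. The $j$th of the first $r$ states has $\rho=j$ and advances on window $j$.
2. The next states record $i$. They have $\rho=3$ and advance on windows $1$ and $2$.
3. The state for a complete $i$ has $\rho=2$ if $i\notin T$, and $\rho=1$ if $i\in T$. It goes to $q_{\rm I}$ on window $2$ and to $q_{\rm II}$ on window $1$.
4. The state $q_{\rm I}$ has $\rho=3$ and goes to the final state on windows $1$ and $2$. The state $q_{\rm II}$ has $\rho=1$ and goes to the final state on window $1$.

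Let $O_i$ be the set of strings of the displayed form, with index $i$, in which $a$ and $a'$ are distinct and outside $G$. Comparing (I) and (II), we see that $L_T$ is the disjoint union of $L_\emptyset$ and the sets $O_i$ for $i\in T$. Every string in $O_i$ has $r+2$ distinct symbols. So over at most $r+1$ symbols, every $L_T$ agrees with $L_\emptyset$. An automaton for $L_\emptyset$ need only count the letters of $i$, and has $r+\ell+5$ states. Its configurations give a dfa with at most $(r+\ell+5)(r+2)^r=O(\ell)$ states.

The teacher chooses $T$ as the queries arrive. On a membership query in an undecided $O_i$, it decides $i\notin T$. All other membership answers are already determined. On an equivalence query, it takes an undecided $i$ and a string $w\in O_i$, decides $i$ so that the hypothesis is wrong on $w$, and returns $w$. Each query decides at most one index. After fewer than $2^\ell$ queries, at least two different targets remain consistent with all answers. $\square$

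The same languages show that $r+2$ is optimal in Theorem 1 for every $r\ge3$.

## 5 Concluding remarks

We have shown that deterministic finite-memory automata remain learnable when the initial assignment is arbitrary and unknown, and when the automaton may also consult its whole history. For dfma's, $r+2$ is the exact number of non-constant symbols needed for the dfa size to bound the cost of learning polynomially.

Three questions remain. First, we do not know whether $2r+2$ names can be lowered to $r+2$ in Theorem 4(b). Second, a dfma may overwrite its constants and then treat them as ordinary symbols. Its dfa over $r+2$ symbols in total, constants included, can then be much smaller than $n_{r+2}$, and we do not know whether learning is polynomial in that smaller parameter. Third, we have not tried to minimize the number of windows of the output or the number of equivalence queries. For simple dfma's, the learners of [14, 10] need only polynomially many equivalence queries in $r$ and the number of state orbits, which can be far fewer than ours. It would be useful to obtain such bounds together with the running time and generality of Theorem 4.
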